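# The Exact Bit Budget for Nonparametric Inference: Half the Entropy Plus Half the Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data are often quantized before anyone knows which question they will be used to answer. In this paper, we determine how many bits must be kept so that every statistical procedure with loss in $[0,1]$ can still be carried out with a change of at most $\delta$ in its risk. For Gaussian observations whose mean lies in a solid, orthosymmetric and quadratically convex set, the answer is, to first order, the average of the entropy of the set and its capacity. The result is uniform in the dimension and covers regression over a ball of any reproducing kernel Hilbert space with any fixed design. For a periodic Sobolev ball of order $m$, it gives in closed form the limiting Le Cam distance between the sample and its best $B$-bits quantization. This distance vanishes if and only if $B/n^{1/(2m)}\to\infty$. We further determine the budget up to absolute constants for every solid orthosymmetric set, and give an explicit scalar quantizer that attains it.

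## 1. Introduction

Measurements that are stored or transmitted must first be reduced to finitely many bits. The person who makes this reduction rarely knows which null hypothesis, functional or loss a later analyst will choose. A basic question is therefore how many bits are needed before the quantized record can take the place of the sample.

One line of research fixes the statistical task in advance. Consider the regression model
$$y_i=g(i/n)+\sigma\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where $g$ lies in a Sobolev ball of order $m$. Zhu and Lafferty (2018) extended the theorem of Pinsker (1980) to quantized estimators, and showed that optimal estimation takes of order $n^{1/(2m+1)}$ bits. Li, Liu, Xu and Shang (2019) pointed out that it is not clear how to base valid inference on that construction. They designed a quantizer with which a spline test attains the minimax rate once $B\gtrsim n^{3/(4m+1)}\log n$. They gave no lower bound and left general kernels open. Szabó, Vuursteen and van Zanten (2023) found optimal testing rates when the data are spread over many machines.

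A second line asks that all tasks be preserved. Exact preservation is the same as sufficiency and may permit no reduction (see de Heide, 2026), so the natural criterion is the approximate sufficiency of Le Cam (1964). The closest earlier work is that of Hayashi and Tan (2018). They proved that an approximately sufficient statistic for a regular model of fixed dimension $p$ takes $\frac p2\log_2 n$ bits to first order. Bansal, Sharma Poudel and Scott (2026) study a Bayesian version with a fixed prior. These results do not determine the budget for nonparametric classes.

This paper answers the question for the Gaussian model
$$Y=\theta+Z,\qquad Z\sim\mathcal N(0,I_n),\qquad \theta\in\Theta\subset\mathbb R^n, \tag{2}$$
which includes (1) with normal errors. We obtain three results.

Firstly, for every solid, orthosymmetric and quadratically convex $\Theta$, the smallest budget is asymptotically
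$$\tfrac12\,(\text{entropy of }\Theta)+\tfrac12\,(\text{capacity of }\Theta).$$
In fixed dimension the two terms agree, and we recover the formula of Hayashi and Tan. For Sobolev classes the capacity is negligible. Preserving all inference then costs exactly half as many bits as describing $g$ to an accuracy of order $n^{-1/2}$.

Secondly, we compute the limiting loss from quantization in model (1) as a function of $B$. It vanishes exactly when $B\gg n^{1/(2m)}$. Since $1/(2m)<3/(4m+1)$, every test, estimator and confidence set can be preserved with polynomially fewer bits than Li et al. (2019) use for one test. Their setting differs in two respects: they allow non-normal errors, and they round each observation on arrival.

Thirdly, we remove quadratic convexity at the cost of absolute constants. This covers Besov bodies and sparse vectors.

Section 2 sets up the problem and presents the explicit quantizer. Section 3 states the exact law and its consequences for regression. Section 4 treats general solid classes and unknown $\sigma$, and Section 5 discusses what remains open. All proofs are in the appendices.

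**Notation:** Logarithms are natural, $\log_+x=\max(\log x,0)$ and $a\wedge b=\min(a,b)$. The norm $\|\cdot\|$ is Euclidean, and products of vectors are coordinatewise. We write $P_\theta=\mathcal N(\theta,I)$, with density $p_\theta$, and $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. The standard normal density and distribution function are $\varphi$ and $\Phi$. We put
$$\psi(t)=2\Phi(t/2)-1,$$
so that $\mathrm{TV}(P_\theta,P_{\theta'})=\psi(\|\theta-\theta'\|)$. The letter $c$ denotes positive constants that may change from line to line.

## 2. Methodology

### 2.1 Review of Approximate Sufficiency

Throughout, $\Theta$ is compact and nonempty. A *code of size* $N$ consists of a possibly randomized quantizer, which maps $Y$ to a message $M\in\{1,\dots,N\}$, and of distributions $\mu_1,\dots,\mu_N$ on $\mathbb R^n$. The analyst draws a synthetic sample $\widetilde Y\sim\mu_M$, whose law we denote by $\widetilde P_\theta$. No randomness is shared, so a seed must be counted in the message. The *error* of the code is
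$$\sup_{\theta\in\Theta}\mathrm{TV}(\widetilde P_\theta,P_\theta).$$

If the error is at most $\delta$, then running any procedure on $\widetilde Y$ in place of $Y$ changes its risk by at most $\delta$, for every $\theta$ and every loss in $[0,1]$. This includes size, power and coverage. Conversely, by the randomization criterion of Le Cam (1964), a quantizer that preserves all such risks admits such a reconstruction.

Let $\Delta_B(\Theta)$ be the infimum of the errors of codes of size at most $2^B$. It is the least Le Cam distance between the sample and a $B$-bits statistic. Its inverse is
$$L(\Theta,\delta)=\min\{\log N:\text{ some code of size }N\text{ has error at most }\delta\},$$
and the budget in bits is $L/\log2$.

Restricting to deterministic quantizers does not change $\Delta_B$. Indeed, for finitely many atomless laws, the message probabilities of a randomized quantizer are reproduced by a partition (Dvoretzky, Wald and Wolfowitz, 1951). Apply this to a fine net of $\Theta$, and note that $\mathrm{TV}(\widetilde P_\theta,\widetilde P_{\theta'})\le\psi(\|\theta-\theta'\|)$ for every code.

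### 2.2 Entropy and Capacity

We use the standard conditions of Donoho, Liu and MacGibbon (1990).

**Condition (S):** If $\theta\in\Theta$ and $|\theta_j'|\le|\theta_j|$ for all $j$, then $\theta'\in\Theta$.

**Condition (Q):** Condition (S) holds, and $\{(\theta_1^2,\dots,\theta_n^2):\theta\in\Theta\}$ is convex.

Ellipsoids, hyperrectangles and Besov bodies with both indices at least 2 satisfy (Q). All Besov bodies and classes of sparse vectors satisfy (S). Define the *entropy at scale* $t$ and the *capacity* by
$$H(\Theta,t)=\min\Big\{\sum_j\log\frac1{d_j}:\ d\in(0,1]^n,\ \max_{\theta\in\Theta}\|d\theta\|\le t\Big\},\qquad C(\Theta)=\max_{\theta\in\Theta}\frac12\sum_j\log(1+\theta_j^2).$$
Thus $e^{H}$ is the volume of the smallest coordinate ellipsoid containing both $\Theta$ and the ball of radius $t$, divided by the volume of that ball. Under (Q), $C$ is the Shannon capacity of the channel (2) when the input variances must have the form $\theta_j^2$ with $\theta\in\Theta$.

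### 2.3 An Explicit Quantizer

Let $\bar\Theta=\Theta\cap[-1,1]^n$. The following scheme rounds coordinates on a grid that becomes finer away from the origin. Theorem 4 will show that it is optimal up to absolute constants.

> **Algorithm 1: Companded Quantization**
>
> **Input:** data $Y$, tolerance $\delta$, budget $B$, and weights $d$ attaining $H(\bar\Theta,\delta/2)$.
>
> 1. For each $j$ with $d_j<1/2$, compute $z_j=\lfloor Y_j(1+|Y_j|)/d_j\rfloor$.
> 2. Store the sign of $z_j$ and the gamma code (Elias, 1975) of $1+|z_j|$. If this takes more than $B$ bits in total, store a fixed message instead.
> 3. To reconstruct, draw independent standard normal $\widetilde Y_j$, conditioned to lie in the stored cell when $d_j<1/2$.
>
> **Output:** synthetic sample $\widetilde Y$.

## 3. Asymptotic Theory

### 3.1 The Exact Bit Budget

**Theorem 1.** *For every $t>0$ and $\varepsilon\in(0,1)$ there is a constant $A=A(t,\varepsilon)$ such that, for every $n$ and every $\Theta\subset\mathbb R^n$ satisfying Condition (Q),*
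$$\frac{1-\varepsilon}2\big\{H(\Theta,(1+\varepsilon)t)+C(\Theta)\big\}-A\ \le\ L(\Theta,\psi(t))\ \le\ \frac{1+\varepsilon}2\big\{H(\Theta,(1-\varepsilon)t)+C(\Theta)\big\}+A .$$
*The upper bound holds for every compact $\Theta$.*

As $t$ varies, $\psi(t)$ takes every value in $(0,1)$, so the theorem covers every tolerance. No regularity or decay assumption is placed on $\Theta$.

The factor $1/2$ has a simple origin. Shrink $Y_j$ by the factor $1-d_j$ and add fresh noise to restore its variance. The mean moves by only $d_j\theta_j$, although the observation moves by about $\sqrt{d_j}$. It is therefore enough to record $Y_j$ at resolution $\sqrt{d_j}$, at a cost of $\frac12\log(1/d_j)$. The capacity accounts for the coordinates whose means are large enough to widen the range of $Y_j$. The harder half of the theorem says that no quantizer, however nonlinear, does better.

### 3.2 Periodic Spline Regression

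Let $m>1/2$. Let $S_\rho^m$ be the set of periodic functions of mean zero whose Fourier coefficients satisfy $\sum_{l\ne0}|2\pi l|^{2m}|\hat g_l|^2\le\rho^2$. For integer $m$, this is the condition $\int_0^1(g^{(m)})^2\le\rho^2$.

**Corollary 2.** *Consider model (1) with standard normal errors, known $\sigma$ and $g\in S^m_\rho$. If $B/n^{1/(2m)}\to\beta\in(0,\infty)$, then*
$$\Delta_B\longrightarrow 2\Phi\Big(\frac{\rho}{2\sigma}\Big(\frac{m}{2\pi\beta\log 2}\Big)^{m}\Big)-1. \tag{3}$$
*Moreover, $\Delta_B\to0$ if and only if $B/n^{1/(2m)}\to\infty$, and $\Delta_B\to1$ if and only if $B/n^{1/(2m)}\to0$.*

Above the threshold, a single record supports every test, of every null hypothesis chosen afterwards, with its full-data asymptotic size and power. At the estimation budget $B\asymp n^{1/(2m+1)}$, in contrast, the loss tends to its largest possible value for every quantizer.

### 3.3 Kernel Regression and Linear Regression

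Suppose that $g$ lies in the ball of radius $\rho$ of a reproducing kernel Hilbert space, and is observed at arbitrary fixed points with $\mathcal N(0,\sigma^2)$ errors. Let $\kappa_j$ be the eigenvalues of the Gram matrix. After rotation and division by $\sigma$, the mean vectors fill the ellipsoid with semi-axes $a_j=\rho\sqrt{\kappa_j}/\sigma$.

**Corollary 3.** *(a) Theorem 1 applies to every nonzero Gram matrix, with*
$$H(\Theta,t)=\sum_j\log_+\frac{a_j}t,\qquad C(\Theta)=\sum_j\log_+\frac{a_j}v,\qquad\text{where }\sum_j(v^{-2}-a_j^{-2})_+=1 .$$

*(b) Consider the normal linear model $y=\mathbf Xb+\sigma\epsilon$, with $\mathbf X^T\mathbf X=nI_p$ and $\|b\|\le\rho$. For fixed $\rho$, $\sigma$ and $\delta\in(0,1)$, uniformly in $1\le p\le n$,*
$$L(\Theta,\delta)=(1+o(1))\,\frac p2\log\frac n{\sqrt p}\qquad\text{as }n\to\infty.$$

Part (a) settles the budget for general kernels. Part (b) shows that the fixed-dimensional formula $\frac p2\log n$ is too large when $p$ grows polynomially. The coding redundancy $\frac p2\log(n/p)$ is too small, and the budget lies midway between them.

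## 4. Extensions

### 4.1 Classes That Are Not Quadratically Convex

Without (Q), the entropy must be computed after truncation. Put
$$F(\Theta,t)=H(\bar\Theta,t)+C(\Theta).$$

**Theorem 4.** *There is an absolute constant $c$ such that, for every $\Theta$ satisfying Condition (S) and every $0<\delta\le1/10$,*
$$c^{-1}F(\Theta,c\delta)-1\ \le\ L(\Theta,\delta)\ \le\ c\,\{F(\Theta,\delta/2)+\log(1/\delta)\}.$$
*Algorithm 1 attains the upper bound.*

**Corollary 5.** *There is an absolute constant $\delta_0>0$ for which the following hold.*

*(a) In the model of Corollary 2, $\Delta_B\asymp1\wedge(\sqrt n\,B^{-m})$ uniformly over integers $1\le B\le n$.*

*(b) Let $\Theta$ be the Besov body with blocks $\theta_{(l)}\in\mathbb R^{2^l}$, $0\le l<\log_2n$, satisfying $\|\theta_{(l)}\|_q\le\sqrt n\,2^{-l(m+1/2-1/q)}$. If $m'=m-(1/q-1/2)_+\ge1/2$, then $L(\Theta,\delta)\asymp n^{1/(2m')}$ for each fixed $\delta\le\delta_0$.*

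*(c) For the vectors in $[-1,1]^n$ with at most $s$ nonzero entries, $L(\Theta,\delta)\asymp n\log(s/\delta)$ uniformly in $1\le s\le n$ and $\delta\le\delta_0$.*

The rate in (a) is attained by a fast Fourier transform followed by Algorithm 1. Parts (b) and (c) show that spatial inhomogeneity is expensive. For $m=q=1$, the scale of functions of bounded variation, a positive number of bits per observation must be kept.

### 4.2 Unknown Noise Level and Other Models

**Proposition 6.** *Suppose that $\sigma\in[\sigma_0,\sigma_1]\subset(0,\infty)$ is unknown, and take the error of a code over both $g$ and $\sigma$. Then (3) holds with $\sigma_0$ in place of $\sigma$.*

If two experiments are within Le Cam distance $\eta$, composing kernels shows that their values of $\Delta_B$ differ by at most $2\eta$. Hence (3) carries over to every asymptotically equivalent model. See Brown and Low (1996) for equivalence with white noise, and Grama and Nussbaum (2002) for regular non-normal errors.

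## 5. Discussion

We have found the first-order number of bits that preserves all inference over a quadratically convex class, and its order of magnitude over any solid orthosymmetric class.

Three questions remain open. First, we do not know the exact constant when Condition (Q) fails. Second, the code behind Theorem 1 uses an exponentially large codebook, while the practical Algorithm 1 loses a constant factor. Third, $B$ counts the bits stored or transmitted. We have not restricted the working memory of the quantizer, nor treated errors of unknown shape.

## Appendix A. Structure of the Proofs

- The upper bound in Theorem 1 combines two codes.
  - Lemma 8 handles small means. It uses soft covering and the likelihood encoder (Wyner, 1975; Cuff, 2013), as Saldi et al. (2015) and Wagner (2022) do for a single known source. The new point is that one codebook serves all $\theta$.
  - Lemma 9 handles large means by triangular interpolation, a device that Carter (2002) used in a different comparison of experiments.
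- The lower bound in Theorem 1 has three steps.
  - A minimax argument reduces $\Theta$ to a hardest rectangle, following Donoho et al. (1990).
  - Lemma 11 constructs a test that distinguishes $(\theta,\widetilde Y)$ from $(\theta,Y)$ unless $\widetilde Y$ is close to $Y$ with probability bounded away from zero.
  - Lemma 10 converts this into a bound on $N$. Prescribing the output law is known to double the expected squared distortion (Blau and Michaeli, 2019; Wagner, 2022). We need a version for an event of small probability, and obtain it by the counting argument of Kővári, Sós and Turán (1954).
- The lower bound in Theorem 4 builds feasible weights $d_j$ directly from a given code.

## Appendix B. Useful Lemmas

For $\tau\in[0,\infty)^n$, write $[\tau]=\prod_j[-\tau_j,\tau_j]$. We use two facts when $\theta$ is a function of a random vector $\xi$. For a code with error $\delta$, the laws of $(\xi,Y)$ and $(\xi,\widetilde Y)$ are within $\delta+P(\theta\notin\Theta)$ in total variation. Also, the conditional law of $\xi$ given $(Y,\widetilde Y)$ is its posterior given $Y$.

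**Lemma 7.** *(a) We have $C(\Theta)\le H(\Theta,t)+t^2/2$. For $d\in(0,1]^n$ and $\eta>0$,*
$$\sum_j(\theta_j^2\wedge1)\le\eta\sum_j\log\frac1{d_j}+e^{2/\eta}\sum_jd_j^2(\theta_j^2\wedge1).$$

*(b) Let $Y=\tau\xi+Z$, where the $\xi_j$ are independent random signs. Then $E(\xi_j\mid Y)=\tanh(\tau_jY_j)$, and the law of $Y$ has $\chi^2$-divergence at most $\exp(\frac12\sum_j\tau_j^4)-1$ from $P_0$.*

*(c) With $c_\delta=\sqrt{\pi e/(1-\delta)}$, we have $L([\tau],\delta)\ge\sum_j\log_+(\tau_j/c_\delta)-\log\frac2{1-\delta}$.*

**Proof.** (a) The first claim follows from $\frac12\log(1+\theta_j^2)\le\log(1/d_j)+\frac12d_j^2\theta_j^2$. For the second, split according to whether $d_j<e^{-1/\eta}$.

(b) This is the classical computation (Ingster and Suslina, 2003). The divergence equals $\prod_j\cosh(\tau_j^2)-1$.

(c) Let $J=\{j:\tau_j>c_\delta\}$ have $k\ge1$ elements. Take $\theta_J$ uniform on its box, and set the other coordinates to zero. With $r^2=2k/(1-\delta)$, Markov's inequality gives $P(\|Y_J-\theta_J\|\le r)\ge(1+\delta)/2$. Hence
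$$\frac{1-\delta}2\le P(\|\widetilde Y_J-\theta_J\|\le r)\le N\sup_yP(\|y-\theta_J\|\le r)\le N\prod_{j\in J}\frac{c_\delta}{\tau_j},$$
because a ball of radius $r$ in $\mathbb R^k$ has volume at most $(2\pi er^2/k)^{k/2}$. ∎

**Lemma 8.** *Fix $\eta>0$. Let $K\to\infty$, $k=O(K)$, $r^2=o(K)$ and $d\in(0,1)^k$. There are codes on $\mathbb R^k$ with $\log N\le\frac12\sum_j\log(1/d_j)+3\eta K$ and*
$$\sup_{\|\theta\|\le r}\mathrm{TV}(\widetilde P_\theta,P_{\theta-d\theta})\to0 .$$

**Proof.** Let $D=\mathrm{diag}(d)$, $I_0=\frac12\sum_j\log(1/d_j)$ and $N=\lceil e^{I_0+2\eta K}\rceil$. Let $q_u$ be the density of $\mathcal N(u,D)$. Draw $U,U_1,\dots,U_N$ independently from $\mathcal N(0,I-D)$, so that $Eq_U=p_0$, and put $\hat p=N^{-1}\sum_iq_{U_i}$. The quantizer sends $i$ with probability $q_{U_i}(Y)/\{N\hat p(Y)\}$, and $\mu_i$ has density $q_{U_i}$.

Set
$$\omega_\theta(u)=\int q_u\frac{p_\theta}{p_0}=\exp\{\langle\theta,u\rangle-\tfrac12\theta^T(I-D)\theta\}.$$
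Tilting by $\omega_\theta$ moves the mean of $U$ to $\theta-d\theta$. Thus $E[\omega_\theta(U)q_U]=p_{\theta-d\theta}$. Moreover,
$$\sum_i\Big|P_\theta(M=i)-\frac{\omega_\theta(U_i)}N\Big|\le\int\hat p\,\Big|\frac1{\hat p}-\frac1{p_0}\Big|\,p_\theta=\int|\hat p-p_0|\frac{p_\theta}{p_0}.$$
It follows that
$$2\,\mathrm{TV}(\widetilde P_\theta,P_{\theta-d\theta})\le\int|\hat p-p_0|\frac{p_\theta}{p_0}+\int\Big|\frac1N\sum_i\omega_\theta(U_i)q_{U_i}-p_{\theta-d\theta}\Big| .$$
Dropping factors that are at most one, we bound the two terms by
$$\int\sup_{\|\theta\|\le r}\Big|\frac1N\sum_ie^{\langle\theta,v(U_i,y)\rangle}q_{U_i}(y)-E\big[e^{\langle\theta,v(U,y)\rangle}q_U(y)\big]\Big|\,dy, \tag{4}$$
with $v(u,y)=y$ and $v(u,y)=u$ respectively. It suffices to show that the expectation of (4) tends to zero.

Put $R^2=k+\eta K$, and split each summand according to whether $(U_i,y)$ lies in
$$\mathcal G=\{(u,y):\ \|u\|\le R,\ \|y\|\le R,\ \|D^{-1/2}(y-u)\|^2\ge k-\eta K\}.$$

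Let $V$ have density $q_U$ given $U$. Chi-squared tail bounds give $P((U,V)\notin\mathcal G)\le3e^{-cK}$. Gaussian concentration gives $Ee^{2r\|v(U,V)\|}\le e^{2r\sqrt k+2r^2}=e^{o(K)}$. By Cauchy–Schwarz, the complement of $\mathcal G$ contributes at most $2E[e^{r\|v(U,V)\|};(U,V)\notin\mathcal G]\to0$.

On $\mathcal G$ we have $q_u(y)\le e^{I_0+\eta K}p_0(y)$. Let $\Psi$ be a Hilbert space feature map with $\langle\Psi(x),\Psi(x')\rangle=e^{\langle x,x'\rangle}$. With $b^2=r/R$, write $e^{\langle\theta,v\rangle}=\langle\Psi(\theta/b),\Psi(bv)\rangle$, where both factors have norm at most $e^{rR/2}$. Cauchy–Schwarz removes the supremum over $\theta$. The variance formula for an average of independent vectors then bounds the expected integrand by
$$e^{rR}N^{-1/2}\big\{E[q_U(y)^2\,1_{\mathcal G}(U,y)]\big\}^{1/2}\le e^{rR-\eta K/2}p_0(y).$$
Since $rR=o(K)$, the integral tends to zero. ∎

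**Lemma 9.** *Let $0<w\le1$ and $f_i(y)=(1-|y/w-i|)_+$ for $i\in\mathbb Z$. Round $Y\sim\mathcal N(\theta,1)$ to $iw$ with probability $f_i(Y)$, and then draw $\widetilde Y$ from the density $f_i/w$. The law of $\widetilde Y$ has Kullback–Leibler divergence at most $cw^4$ from $\mathcal N(\theta,1)$, where $c$ is absolute.*

**Proof.** The density of $\widetilde Y$ at $x$ is $\int\kappa(x,y)p_\theta(y)\,dy$, where $\kappa(x,y)=w^{-1}\sum_if_i(x)f_i(y)$. As a function of $y$, this kernel is a probability density with mean $x$, supported on $|y-x|\le2w$. By Taylor's formula, the density of $\widetilde Y$ differs from $p_\theta(x)$ by at most $2w^2\sup_{|s|\le2}|\varphi''(x-\theta+s)|$. Hence the $\chi^2$-divergence, which dominates the Kullback–Leibler divergence, is at most $cw^4$. ∎

**Lemma 10.** *Let $X\to M\to\widetilde X$ be a Markov chain, with $X,\widetilde X\in\mathbb R^n$ and $M\in\{1,\dots,N\}$. Let $\|x\|_\lambda^2=\sum_j\lambda_jx_j^2$, where $\lambda_j\ge0$. Suppose that, on a set $\mathcal A$, the laws of $X$ and $\widetilde X$ are both bounded by $\Lambda P_0$, and $\sum_j(\lambda_j\wedge1)x_j^2\ge b$. Put*
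$$\alpha=P\big(X,\widetilde X\in\mathcal A,\ \|X-\widetilde X\|_\lambda^2\le2a\big).$$
*Then, for every integer $\ell\ge2$, with $a'=a\,\ell^2/(\ell-1)^2$,*
$$\log N\ge\frac12\sum_j\log_+\lambda_j+\frac{b-a'}2-\ell^2\log\frac1\alpha-\log(2\ell\Lambda).$$

**Proof.** For standard normal $Z_j$ and any real $z_j$, direct integration gives
$$E\exp\big\{\tfrac12(\lambda_j\wedge1)Z_j^2-\tfrac12\lambda_j(Z_j-z_j)^2\big\}\le e^{-\frac12\log_+\lambda_j}.$$
By Markov's inequality, for every $z\in\mathbb R^n$,
$$P_0\{x\in\mathcal A:\|x-z\|_\lambda^2\le a'\}\le\pi_*:=\exp\Big\{\frac{a'-b}2-\frac12\sum_j\log_+\lambda_j\Big\}. \tag{5}$$

Given $M$, draw $\ell$ copies $X^i$ of $X$ and $\ell$ copies $\widetilde X^{i'}$ of $\widetilde X$, all conditionally independent. Call a pair $(X^i,\widetilde X^{i'})$ good if it lies in the event defining $\alpha$, and let $\alpha_M$ be the conditional probability of this given $M$. Given $M$, Jensen's inequality shows that $\widetilde X^1$ is good with every $X^i$ with probability at least $\alpha_M^\ell$. A second application shows that all $\ell^2$ pairs are good with probability at least $\alpha_M^{\ell^2}$. By a third, this event has unconditional probability at least $\alpha^{\ell^2}$.

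On that event, with bars denoting averages,
$$\frac1\ell\sum_i\|X^i-\bar X\|_\lambda^2+\frac1\ell\sum_{i'}\|\widetilde X^{i'}-\bar{\widetilde X}\|_\lambda^2\le\frac1{\ell^2}\sum_{i,i'}\|X^i-\widetilde X^{i'}\|_\lambda^2\le2a .$$
So one of the $2\ell$ copies lies in $\mathcal A$ and is within squared distance $a$ of the average of its own group. It is then within squared distance $a'$ of the average $z$ of the other $\ell-1$ members of that group.

For a specified copy, $z$ is independent of that copy given $M$. Summing over the $N$ values of $M$ and applying (5), the probability for that copy is at most $N\Lambda\pi_*$. Hence $\alpha^{\ell^2}\le2\ell N\Lambda\pi_*$. ∎

**Lemma 11.** *For $u>t>0$ and $0<\eta<1/2$, there is a constant $A$ such that, for all $n$ and $\tau$,*
$$L([\tau],\psi(t))\ge(\tfrac12-\eta)H([\tau],u)+\tfrac12C([\tau])-A .$$

**Proof.** If $\|\tau\|\le u$, then $H=0$ and $C\le u^2/2$. Otherwise, define $\nu$ and $w_j=\tau_j\wedge\nu$ by $\sum_jw_j^2=u^2$. The weights $d_j=1\wedge(\nu/\tau_j)$ are feasible, so
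$$H([\tau],u)\le R:=\sum_j\log_+(\tau_j/\nu).$$
It suffices to prove that $\log N\ge(\frac12-\eta)R+\frac12C([\tau])-O(1)$ along any sequence of rectangles and codes with error at most $\psi(t)$. Passing to subsequences, we may assume that $\nu$ is bounded away from zero or tends to zero.

Suppose that $\nu\ge\nu_0$, where $0<\nu_0\le1$. Then at most $u^2/\nu_0^2$ of the $\tau_j$ exceed $\nu_0$, and the squares of the others sum to at most $u^2$. Thus $R$ and $C([\tau])$ both equal $\sum_j\log_+\tau_j+O(1)$, and Lemma 7(c) gives the claim. From now on, $\nu\to0$.

*Step 1: the prior.* Put $h=\log(1/\nu)$. Let $S=\{j:\tau_j\le\nu^{2/3}\}$, and let $J$ be its complement, so that $|J|\le u^2/\nu^2$. On $S$ we have $\tau_j^2\le\nu^{1/3}w_j$ and $\tau_j^3\le\nu w_j$. Take independent variables $\xi_j$ as follows.

- For $j\in S$, let $\xi_j$ be a random sign, $\theta_j=\tau_j\xi_j$ and $X_j=Y_j$.
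- For $j\in J$, let $\xi_j$ be standard normal, $\theta_j=s_j\xi_j$ with $s_j=\tau_j/h$, and $X_j=Y_j/\sqrt{1+s_j^2}$.

Define $\widetilde X$ from $\widetilde Y$ by the same scaling. Since $P(\theta\notin[\tau])\le2|J|e^{-h^2/2}\to0$, the laws of $(\xi,X)$ and $(\xi,\widetilde X)$ are within $\psi(t)+o(1)$. Since $\sum_S\tau_j^4\le\nu^{2/3}u^2$, Lemma 7(b) shows that the law of $X$ is within $o(1)$ of $P_0$.

Let $\mathcal A$ be the set of $x$ satisfying
$$\Big|\sum_Sw_j^2(x_j^2-1)\Big|+\Big|\sum_Jw_j^2(x_j^2-1)\Big|+\Big|\sum_Sw_j\tau_j(x_j^2-1)\Big|\le\frac1h,\qquad\sum_Sw_j^2x_j^4\le h,$$
and at which the sum of the laws of $X$ and $\widetilde X$ has density at most $h$ with respect to $P_0$. We remove from $\mathcal A$ a $P_0$-null set carrying the singular part of that sum. The three centered sums have variance $O(\nu^{4/3})$ under $P_0$. The inequalities of Chebyshev and Markov therefore give $P_0(\mathcal A)\to1$, and so $P(X\in\mathcal A)\to1$.

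*Step 2: a linear statistic for $S$.* With independent auxiliary standard normal variables $\zeta_j$, let
$$T(x)=\sum_Sw_j(\xi_jx_j-\tau_j)+\sum_Jw_j\zeta_j,\qquad\Gamma=\frac12\sum_Sw_j\tau_j(X_j-\widetilde X_j)^2 .$$
Then $T(X)\sim\mathcal N(0,u^2)$ exactly.

Now condition on $(X,\widetilde X)\in\mathcal A^2$. The estimates below are uniform on this set. The variable $T(\widetilde X)$ is a sum of independent terms, with mean $\sum_Sw_j\{\widetilde X_j\tanh(\tau_jX_j)-\tau_j\}$. Since $|\tanh y-y|\le|y|^3/3$, replacing $\tanh$ by the identity changes this mean by at most $\nu h$. The identity
$$2(X_j\widetilde X_j-1)=-(X_j-\widetilde X_j)^2+(X_j^2-1)+(\widetilde X_j^2-1)$$
then shows that the mean is $-\Gamma+o(1)$. The variance is
$$\sum_Sw_j^2\widetilde X_j^2\{1-\tanh^2(\tau_jX_j)\}+\sum_Jw_j^2=u^2+O(h^{-1}+\nu^{4/3}h).$$
Also, $\max_Sw_j|\widetilde X_j|\le(\nu^2h)^{1/4}\to0$ and $\max_jw_j\le\nu$. By the Berry–Esseen theorem, the conditional distribution function of $T(\widetilde X)$ is uniformly within $o(1)$ of that of $\mathcal N(-\Gamma,u^2)$.

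*Step 3: a quadratic statistic for $J$.* For $j\in J$, the pair $(\xi_j,X_j)$ is standard bivariate normal with correlation $r_j=s_j/\sqrt{1+s_j^2}$. Put $\gamma_j=r_j/(1-r_j)$ and
$$W(x)=\sum_J\frac{r_j(\xi_j^2+x_j^2)-2\xi_jx_j}{1-r_j},\qquad\Gamma'=\sum_J\gamma_j(X_j-\widetilde X_j)^2 .$$
The $j$th term of $W(X)$ equals $(1+r_j)(G_-^2-G_+^2)$, where $G_\mp$ are the standardized versions of the independent variables $\xi_j\mp X_j$. Hence $W(X)=O_P(1/\nu)$.

Write $\xi_j=r_jX_j+\sqrt{1-r_j^2}\,Z_j'$, where $Z'$ is standard normal and independent of $(X,\widetilde X)$. Then
$$W(\widetilde X)-W(X)=\Gamma'+2\sum_J\sqrt{1+2\gamma_j}\,(X_j-\widetilde X_j)Z_j'.$$
On $\mathcal A^2$, the last term has conditional variance $8\Gamma'+4\|X_J-\widetilde X_J\|^2=8\Gamma'+O(\nu^{-2})$. Chebyshev's inequality gives
$$P\big(X,\widetilde X\in\mathcal A,\ \Gamma'>2h/\nu,\ W(\widetilde X)\le h/\nu\big)\to0. \tag{6}$$

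*Step 4: the reconstruction must be close to the sample.* Let $t'=(t+u)/2$, and consider the event
$$\mathcal E(x)=\{x\in\mathcal A,\ W(x)\le h/\nu,\ T(x)\ge-ut'/2\}.$$
We have $P(\mathcal E(X))\to\Phi(t'/2)$, and hence $P(\mathcal E(\widetilde X))\ge\Phi(t'/2)-\psi(t)-o(1)$. Let
$$\alpha=P\big(X,\widetilde X\in\mathcal A,\ \Gamma\le ut',\ \Gamma'\le2h/\nu\big).$$
By Step 2 and (6), $P(\mathcal E(\widetilde X))\le\alpha+\Phi(-t'/2)+o(1)$. Therefore $\alpha\ge\psi(t')-\psi(t)-o(1)$, which stays bounded away from zero.

*Step 5: counting messages.* Put $\lambda_j=w_j\tau_j/\nu^2$ on $S$, and $\lambda_j=\gamma_j/(\nu h^2)$ on $J$. Since $\gamma_j\ge s_j\sqrt{1+s_j^2}$, for $j\in J$ and small $\nu$ we have
$$\lambda_j\ge\frac{\tau_j\sqrt{1+\tau_j^2}}{\nu h^4}\ge1 .$$
Thus $\lambda_j\wedge1=w_j^2/\nu^2$ for every $j$. Apply Lemma 10 with
$$\Lambda=h,\qquad a=(ut'+1/h)/\nu^2,\qquad b=(u^2-1/h)/\nu^2,$$
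and a fixed $\ell$ such that $t'\ell^2/(\ell-1)^2<u$. The event in that lemma contains the event defining $\alpha$. Moreover $b-a'\ge c\nu^{-2}$, which dominates the two negative terms in the lemma. So, eventually,
$$\log N\ge\frac12\sum_j\log_+\lambda_j\ge\frac R2+\frac14\sum_J\log(1+\tau_j^2)-2|J|\log h .$$
Each $j\in J$ contributes at least $h/3$ to $R$, so $|J|\log h=o(R)$. Finally, Lemma 7(a) gives $\sum_S\log(1+\tau_j^2)\le\eta R+e^{2/\eta}u^2$. The claim follows. ∎

## Appendix C. Proofs for Main Theorems

**Proof of Theorem 1, lower bound.** Let $t_+=(1+\varepsilon)t$ and $h=H(\Theta,t_+)-1$. We first find $\tau'\in\Theta$ with $H([\tau'],t_+)\ge h$. This is trivial if $h<0$. Otherwise, the set
$$\mathcal D=\Big\{e\in(0,1]^n:\tfrac12\sum_j\log(1/e_j)\le h\Big\}$$
is compact and convex, and $\min_{e\in\mathcal D}\max_{\theta\in\Theta}\sum_je_j\theta_j^2>t_+^2$. By Condition (Q) and the minimax theorem, some $\tau'\in\Theta$ satisfies $\sum_je_j\tau_j'^2>t_+^2$ for all $e\in\mathcal D$, as required.

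Let $\tau''$ attain $C(\Theta)$. Choose $\beta\in(0,1)$ so that $u=\sqrt{1-\beta}\,t_+>t$, and put $\tau_j^2=(1-\beta)\tau_j'^2+\beta\tau_j''^2$. Then $[\tau]\subset\Theta$ and $H_\tau:=H([\tau],u)\ge h$. By Lemma 7(a),
$$C(\Theta)\le\frac12\sum_j\log\Big(1+\frac{\tau_j^2}\beta\Big)\le C([\tau])+\frac1{2\beta}\sum_j(\tau_j^2\wedge1)\le C([\tau])+\frac{\eta H_\tau+e^{2/\eta}u^2}{2\beta}.$$
Lemma 11 now gives
$$L(\Theta,\psi(t))\ge\Big(\frac12-\eta-\frac\eta{4\beta}\Big)H_\tau+\frac12C(\Theta)-A,$$
with $A$ depending only on $t,\varepsilon,\eta$. Take $\eta$ small in terms of $\varepsilon$. ∎

**Proof of Theorem 1, upper bound.** Suppose that no constant works. For $A=1,2,\dots$, choose a compact $\Theta$ that violates the bound. Write $H=H(\Theta,(1-\varepsilon)t)$, $C=C(\Theta)$ and $K=H+A$, so that $K\to\infty$. Fix $\eta=\varepsilon/14$.

Take weights $d$ attaining $H$, and raise to 1 those exceeding $1-\varepsilon/2$. Then $\|d\theta\|\le t_-:=t(1-\varepsilon)/(1-\varepsilon/2)<t$ on $\Theta$. Let
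$$J_0=\{j:d_j=1\},\qquad J_2=\{j:d_j<K^{-1/2}\log K\},$$
and let $J_1$ contain the remaining indices. Since $\sum_j\log(1/d_j)\le K$, we have $|J_1|=O(K)$ and $k:=|J_2|=O(K/\log K)$. We code the three groups independently, omitting any that is empty.

On $J_0$, store nothing and output standard normal variables. On $J_1$ we have $\|\theta_{J_1}\|\le t\sqrt K/\log K$, so Lemma 8 applies, at a cost of at most $\frac12\sum_{J_1}\log(1/d_j)+3\eta K$. On $J_2$, use Lemma 9 with $w=K^{-1/4}$. Its total divergence is $O(k/K)=o(1)$.

It remains to count the rounded vectors $x\in(w\mathbb Z)^k$. Let $C_2=\max_\Theta\frac12\sum_{J_2}\log(1+\theta_j^2)\le C$. We have
$$1+x_j^2\le2(1+\theta_j^2)\{1+(1+|Z_j|)^2\}.$$
As $k=o(K)$, Markov's inequality shows that $\frac12\sum_j\log(1+x_j^2)\le C_2+\eta K$ with probability $1-o(1)$, uniformly in $\theta$. We send a fixed message when this fails. Since $\sum_{x\in w\mathbb Z}(1+x^2)^{-(1+\eta)/2}\le c_\eta/w$, the number of admissible vectors is at most $e^{(1+\eta)(C_2+\eta K)}(c_\eta/w)^k$. The cost on $J_2$ is therefore eventually at most
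$$(1+\eta)C_2+\tfrac k4\log K+3\eta K. \tag{7}$$
By concavity of the logarithm, for every $\theta\in\Theta$,
$$\frac12\sum_{J_2}\log\{Kd_j^2(1+\theta_j^2)\}\le\frac k2\log\Big(\log^2K+\frac{Kt^2}k\Big)=o(K).$$
That is, $C_2+\frac k2\log K\le\sum_{J_2}\log(1/d_j)+o(K)$. Insert half of this inequality into (7) and add the cost on $J_1$. Eventually,
$$\log N\le\tfrac12H+(\tfrac12+\eta)C+7\eta K\le\tfrac{1+\varepsilon}2(H+C)+A .$$

The output law is uniformly within $o(1)$ of $P_{\theta'}$, where $\theta_j'=(1-d_j)\theta_j$ off $J_2$ and $\theta'_j=\theta_j$ on $J_2$. Since $\|\theta-\theta'\|\le t_-$, the error is at most $\psi(t_-)+o(1)$, which is eventually below $\psi(t)$. This is a contradiction. ∎

**Proof of Corollaries 2 and 3.** Consider an ellipsoid with semi-axes $a_j$. The constraint in the definition of $H$ is $\max_jd_ja_j\le t$. The maximum defining $C$ is attained by water-filling, at $\theta_j^2=(a_j^2/v^2-1)_+$. This proves Corollary 3(a).

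In the linear model, $p$ axes equal $\rho\sqrt n/\sigma$ and the others vanish. Thus $H=\frac p2\log n+O(p)$ and $C=\frac p2\log(n/p)+O(p)$, which proves Corollary 3(b).

For $S^m_\rho$, the Gram matrix is circulant. For $-n/2<j\le n/2$,
$$a_j^2=\frac{n\rho^2}{\sigma^2}\sum_{l\equiv j\ (\mathrm{mod}\ n),\ l\ne0}|2\pi l|^{-2m}=\frac{n\rho^2}{\sigma^2}|2\pi j|^{-2m}+O(n^{1-2m}),$$
where the main term is omitted for $j=0$. The remainder tends to zero uniformly in $j$. Put $j_0=(2\pi)^{-1}\{\rho\sqrt n/(\sigma t)\}^{1/m}$. For fixed $t$, Stirling's formula gives
$$H(\Theta,t)\sim2m\sum_{1\le j\le j_0}\log(j_0/j)\sim2mj_0 .$$
Separating the frequencies at $|j|=n^{1/(2m+1)}$ gives $C(\Theta)=O(n^{1/(2m+1)}\log n)=o(j_0)$. By Theorem 1,
$$L(\Theta,\psi(t))\sim\frac m{2\pi}\Big(\frac{\rho\sqrt n}{\sigma t}\Big)^{1/m}\qquad\text{for every }t>0.$$
Inverting this relation gives (3). The last two assertions of Corollary 2 follow because $\Delta_B$ is monotone in $B$. ∎

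**Proof of Theorem 4, upper bound.** Let $t=\delta/2$ and $J=\{j:d_j<1/2\}$. By Condition (S), $\sum_jd_j^2(\theta_j^2\wedge1)\le t^2$ on $\Theta$. We first ignore the budget and bound the Kullback–Leibler divergence of $P_\theta$ from $\widetilde P_\theta$.

For $j\notin J$ we have $|\theta_j|\le2t<1$. This coordinate contributes $\theta_j^2/2\le2d_j^2(\theta_j^2\wedge1)$.

For $j\in J$, the map $y\mapsto y(1+|y|)$ has derivative $1+2|y|$. The cell containing $y$ therefore has length less than $1/2$, and hence at most $d_j/\max(1,2|y|)$. The two laws give each cell the same probability. Within a cell of length $l$, one is the exponential tilt of the other by $\theta_j$. Every tilt has variance at most $l^2/4$, so the conditional divergence is at most $\theta_j^2l^2/8$. Moreover,
$$\theta_j^2\,E\big[\max(1,2|Y_j|)^{-2}\big]\le\theta_j^2\wedge\{1+\theta_j^2P(|Z_j|>|\theta_j|/2)\}\le\theta_j^2\wedge5 .$$
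So this coordinate also contributes at most $2d_j^2(\theta_j^2\wedge1)$. The total is at most $2t^2$, and Pinsker's inequality gives total variation at most $t$.

The message has at most $\sum_J\{2\log_2(1+|z_j|)+2\}$ bits, where
$$1+|z_j|\le(1+|Y_j|)^2/d_j\le2(1+\theta_j^2)(1+|Z_j|)^2/d_j .$$
We have $|J|\log2\le H(\bar\Theta,t)$. By Markov's inequality, $\prod_J(1+|Z_j|)\le2^{|J|}/t$ with probability at least $1-t$. A budget of $c\{F(\Theta,t)+\log(1/\delta)\}$ bits is thus exceeded with probability at most $t$, and the error is at most $2t=\delta$. ∎

**Proof of Theorem 4, lower bound.** All constants in this proof are absolute. Fix a code of size $N$ with error at most $\delta$.

*Step 1: weights.* Under $\theta=0$, let $q_j$ be a median of $|Y_j-\widetilde Y_j|$, and put $d_j=1\wedge4q_j$. The event $|Y_j-\widetilde Y_j|\le q_j$ has probability at least $1/2$. Under the product of the marginals, it has probability at most $q_j$. Data processing gives $I(Y_j;M)\ge\frac12\log(1/d_j)$ for the mutual information. As the $Y_j$ are independent,
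$$\sum_j\log(1/d_j)\le2I(Y;M)\le2\log N. \tag{8}$$

Fix $d\in(0,1]$. Let $\tau\in\bar\Theta$ be nonnegative and supported on $\{j:d_j\ge d\}$, with $r=\|\tau\|>0$. We will show that
$$r\le c\,\delta\,d^{-8}. \tag{9}$$
Under $\theta=0$, the event $E_j=\{|Y_j|\le2,\ |Y_j-\widetilde Y_j|\ge d/4\}$ has probability at least $0.45$ for each $j$ in the support of $\tau$. Hence
$$E_*=\Big\{\sum_j\tau_j^21_{E_j}\ge r^2/4\Big\}$$
has probability at least $1/4$.

*Step 2: $r\le cd^{-4}$.* We may assume $r\ge1$. Put $\tau'=\tau/(4\sqrt r)$, so that $r':=\|\tau'\|=\sqrt r/4$ and $\sum_j\tau_j'^4\le1/256$. Take $\theta=\tau'\xi$ with random signs $\xi_j$. By Lemma 7(b), $E_*$ now has probability at least $1/5$.

Write $f_j(y)=\tanh(\tau_j'y)$. Since $f_j'\ge\tau_j'/2$ on $[-9/4,9/4]$, on $E_*$ we have
$$\Gamma:=\sum_j\{f_j(Y_j)-f_j(\widetilde Y_j)\}^2\ge d^2r'^2/256 .$$
Let $V(y)=\sum_j\{\xi_j-f_j(y_j)\}^2$. The variance of $V(Y)$ is at most $9\sum_jEf_j(Y_j)^2\le18r'^2$. Given $(Y,\widetilde Y)$, the difference $V(\widetilde Y)-V(Y)$ has mean $\Gamma$ and variance at most $4\Gamma$.

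Suppose that $d^2r'$ exceeds a large constant. By Chebyshev's inequality, the threshold $EV(Y)+d^2r'^2/1024$ is exceeded by $V(Y)$ with probability at most $0.01$, and by $V(\widetilde Y)$ with probability at least $0.18$. This contradicts $\delta\le1/10$. Hence $r=16r'^2\le cd^{-4}$.

*Step 3: proof of (9).* Return to $\theta=0$. On $E_*$, we have $\sum_j(\tau_j/r)^2(Y_j-\widetilde Y_j)^2\ge d^2/64$. By the Paley–Zygmund inequality, a sum with random signs is at least half its standard deviation in absolute value with probability at least $3/16$. So there is a unit vector $e$, with $|e_j|=\tau_j/r$, for which $G=\langle e,Y\rangle$ and $\widetilde G=\langle e,\widetilde Y\rangle$ satisfy
$$P(|G-\widetilde G|\ge d/16,\ |G|\le3)\ge\tfrac3{64}-\tfrac1{64}.$$
Put $D=\Phi(G)-\Phi(\widetilde G)$. The integral below is always nonnegative, so for some absolute $c_1\in(0,1)$,
$$c_1d^2\le E\int_{\widetilde G}^G(G-s)\varphi(s)\,ds=E[GD]+E[\varphi(G)-\varphi(\widetilde G)]\le E[GD]+\delta .$$

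Let $0<x\le r\wedge1$. Both $0$ and $xe$ lie in $\Theta$, so $|ED|\le\delta$ and $|E[\exp(xG-x^2/2)D]|\le\delta$. Also,
$$E\{\exp(xG-x^2/2)-1-xG\}^2=\exp(x^2)-1-x^2\le x^4 .$$
Thus $xE[GD]\le2\delta+x^2$, and so $c_1d^2\le3\delta/x+x$.

Take $x=r\wedge(c_1d^2/2)$. Then either $r\le c\delta d^{-2}$ or $1\le c\delta d^{-4}$. In the first case (9) is immediate, and in the second it follows from Step 2.

*Step 4: conclusion.* For $\theta\in\bar\Theta$, apply (9) on each set $\{j:2^{-l-1}<d_j\le2^{-l}\}$. This gives
$$\sum_jd_j^{18}\theta_j^2\le c\delta^2\sum_{l\ge0}2^{-18l}\,2^{16(l+1)}\le c\delta^2 .$$
The weights $d_j^9$ are therefore feasible, and (8) yields $H(\bar\Theta,c\delta)\le18\log N$.

Finally, $\frac12\log(1+\theta_j^2)\le\log_+(|\theta_j|/c_{1/10})+c(\theta_j^2\wedge1)$. Sum over $j$. Bound the first sum by Lemma 7(c), and the second by Lemma 7(a) with the weights $d_j^9$. We obtain $C(\Theta)\le c(1+\log N)$. ∎

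**Proof of Corollary 5.** By Lemma 7(a), $F(\Theta,t)\le2H(\Theta,t)+1$ for $t\le1$.

(a) The ordered axes satisfy $a_{(j)}\asymp\sqrt n\,j^{-m}$ for $1\le j\le n$. Theorem 4 gives $L(\Theta,\delta)\lesssim(\sqrt n/\delta)^{1/m}$, which is the upper bound. Conversely, suppose that a code of size at most $2^B$ has error at most $\delta\le1/10$. Then
$$B\log\frac{a_{(B)}\wedge1}{c\delta}\le H(\bar\Theta,c\delta)\le c(B+1),$$
so $\delta\gtrsim a_{(B)}\wedge1$.

(b) Block $l$ has Euclidean radius $\sqrt n\,2^{-lm'}$. Let $l_0$ be the largest level with $2^{l_0}<n^{1/(2m')}$. Then $\bar\Theta$ contains a unit vector in block $l_0$, together with all its permutations within the block. Averaging over them and applying the arithmetic–geometric mean inequality gives $H(\bar\Theta,t)\ge2^{l_0}\log(1/t)$.

For the upper bound, use the weight $1\wedge2^{-(m'+1)(l_1-l)}$ on block $l$, where $l_1-l_0$ is a large constant depending on $t$. These weights are feasible and give $H(\Theta,t)\lesssim2^{l_0}$.

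(c) The same averaging gives $H(\bar\Theta,t)=n\log(\sqrt s/t)$ for $t\le1$, and $C(\Theta)\le s/2$. ∎

**Proof of Proposition 6.** The lower bound follows by fixing $\sigma=\sigma_0$. For the upper bound, write the rotated data as $y=\vartheta+\sigma Z$. Let $J$ index the $k$ longest axes, where $n^{1/(2m)}\ll k\ll n$. Since $\|\vartheta_{J^c}\|\to0$ uniformly, we may assume that $\vartheta_{J^c}=0$, at a cost of $o(1)$.

Round $\|y_{J^c}\|^2/(n-k)$ to a multiple $\hat\sigma^2$ of $n^{-2}$. With probability $1-o(1)$ it lies in a fixed interval and can be stored in $O(\log n)$ bits. Reconstruct $y_{J^c}$ uniformly on the corresponding spherical shell. The true density varies on that shell by a factor $1+O(1/n)$.

The variable $\hat\sigma$ is independent of $y_J$, and $\hat\sigma/\sigma=1+O_P(n^{-1/2})$. Given $\hat\sigma$, the law of $y_J/\hat\sigma$ is therefore within $O_P(\sqrt{k/n})$ of $\mathcal N(\vartheta_J/\hat\sigma,I_k)$ in total variation. Apply to $y_J/\hat\sigma$ the code of Theorem 1 for the ellipsoid at noise level $(1-\varepsilon)\sigma_0$, and multiply its output by $\hat\sigma$. That ellipsoid contains $\vartheta_J/\hat\sigma$ with probability $1-o(1)$. The limiting error is thus at most (3) with $\sigma=(1-\varepsilon)\sigma_0$. Let $\varepsilon\to0$. ∎
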